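# Learning to Pay a Patient Crowd: The Optimal Regret of Incentive Learning in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

A data requester who learns how much to pay from the behavior of its workers gives them a reason to withhold effort. Existing regret guarantees avoid this problem by assuming that agents are impatient or short-lived, and against a single patient agent no such guarantee is possible. We determine what can be learned from a crowd. The requester posts one common wage to $N$ workers at each of $T$ steps. Each worker is either rational, with arbitrary cost, patience and beliefs, or a black box that adapts to past wages in an arbitrary way. We prove that the optimal regret per step is $\min\{N,T\}^{-1/3}$, up to logarithmic factors. Our mechanism uses no prior and attains this rate in every equilibrium. The matching lower bound holds even if the requester knows the prior and selects the equilibrium. The rate is caused by the mixture: over a long horizon, crowds of only patient workers or only black boxes both admit polynomially smaller regret. Finally, exact long-term incentive compatibility forces worst-case regret $1/e$ at every crowd size, which is what a mechanism achieves without learning at all.

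## 1 Introduction

Crowdsourced labels are useful only if workers exert effort, and the requester rarely knows what effort costs. It is natural to adjust payments over time according to the quality that they buy. However, a worker who expects to stay can then benefit from responding badly to low payments. Economists call this the ratchet effect [21].

Hu, Liang, Liu and Zhang [10] proposed a mechanism for this setting. It infers workers' accuracies without ground truth and uses reinforcement learning to tune one payment scale shared by all workers. Their goals were to need no knowledge of the workers, to handle both rational and adaptive behavior, and to resist long-term manipulation. Their long-term incentive theorem assumes that the payment scale already covers every worker's cost, and their evidence that a good scale is learned is experimental. This leaves the central question open: how well can a common payment be learned when costs are unknown and workers may be patient?

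In this paper, we answer this question up to logarithmic factors. Our mechanism learns from few, noisy observations. Hence no rational worker sacrifices much income to influence it, whatever the others do in response. Small sacrifices can still mislead a learner if many workers concentrate them on the same wage. The mechanism therefore *forgives* a refusal, recording it as effort, until the worker has turned down enough money to make it credible.

We make the following contributions. (1) We give a prior-free mechanism with regret $\tilde O(\min\{N,T\}^{-1/3})$ in every equilibrium of every crowd. (2) We prove a matching lower bound, so a longer horizon cannot compensate for a small crowd. (3) We show that mixed crowds are strictly harder than crowds of either kind alone. (4) We show that exact long-term incentive compatibility (IC) removes all worst-case benefit of learning. Table 1 summarizes these results.

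*Table 1: Optimal worst-case regret per step as $T\to\infty$.*

| Setting | Regret | Source |
|---|---|---|
| Black boxes only | $0$ | [3, 12] |
| One patient worker | $\Theta(1)$ | [2] |
| $N$ patient workers, exact IC required | $1/e$ | Theorem 4 |
| $N$ patient workers, every equilibrium | $O(\sqrt{\log N/N})$ | Theorem 3 |
| Mixed crowd, every equilibrium | $\tilde\Theta(N^{-1/3})$ | Theorems 1 and 2 |

## 2 Related Work

Three lines of research are closest to ours.

*Learning payments:* Kleinberg and Leighton [12] showed that posting prices to $T$ myopic buyers costs $\tilde\Theta(T^{-1/3})$ regret per step. Ho et al. [9] and Liu and Chen [15] apply bandit algorithms to crowdsourcing payments. Hu et al. [10] consider rational, quantal-response and multiplicative-weights workers under a shared payment scale.

*Non-myopic agents:* Amin et al. [2] proved that a seller can learn from a discounting buyer but not from a fully patient one. Later work, including the general framework of Haghtalab et al. [8] and methods based on differential privacy [1, 11, 14], restricts either the agents' patience or the number of steps in which each participates. We restrict neither.

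*Large populations:* It is classical that noise makes individuals negligible in large games [5, 7]. Quantitative versions use differential privacy [19] or statistical divergences [20]. In one-shot mechanism design, McSherry and Talwar [16] and Nissim et al. [18] use low influence to obtain truthfulness. Goldberg and Hartline [6] showed that truthful single-price auctions cannot be constant-competitive.

Our Lemma 1 applies the low-influence principle of this last line, and our learning rule is exponential weights with implicit exploration [13, 17]. Theorem 3 enforces the imposition idea of [18] through a common wage. Theorem 4 is a sharp dynamic relative of [6], and its constant is the single-buyer minimax regret of Bergemann and Schlag [4]. To our knowledge, the forgiveness rule, the lower bound for mixed crowds and the resulting optimal rate are new.

## 3 Problem Formulation

At each step $t=1,\dots,T$, the requester posts a *wage* $a_t\in[0,1]$. Each worker $i=1,\dots,N$ then exerts effort ($e_i^t=1$) or refuses ($e_i^t=0$), and is paid $a_te_i^t$. The requester observes the efforts and obtains
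$$r_t=(1-a_t)\,\frac1N\sum_{i=1}^N e_i^t .$$
A *mechanism* consists of a finite set $\mathcal A\subset[0,1]$ and a randomized rule that selects $a_t\in\mathcal A$ from past wages and individual efforts. Both may depend on $N$ and $T$, and the requester commits to them.

The wage corresponds to the scaling factor of [10]. We specialize that model to a binary choice between honest effort and guessing, a common accuracy under effort, and a linear value of effort. As in the incentive analysis of [10], we treat the inference step as accurate. We do not address the separate problem of making inference informative when everyone guesses.

A *crowd* is a probability distribution over the workers' private types, with arbitrary correlation. A worker observes her type and the posted wages, but not the efforts of others. Her type makes her one of two kinds.

- A **rational** worker has a cost $c_i\in[0,1]$ and a discount factor $\delta_i\in(0,1]$. Given her type, she maximizes the expectation of $\sum_t\delta_i^{t}(a_t-c_i)e_i^t$. She is *patient* if $\delta_i=1$. We write $c_i^t=c_i$.
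- A **black box** has a reservation wage $c_i^t\in[0,\infty]$, which is an arbitrary function of her type and $a_1,\dots,a_{t-1}$. She works exactly when $a_t\ge c_i^t$.

Types may contain random seeds, so black boxes include quantal-response and multiplicative-weights workers. An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed, among the rational workers.

Let $S_t(a)=\frac1N|\{i:c_i^t\le a\}|$. The regret is
$$\mathrm{Reg}=\mathbb E\Big[\max_{a\in[0,1]}\frac1T\sum_{t}(1-a)S_t(a)-\frac1T\sum_t r_t\Big].$$
The benchmark counts rational workers at their true costs, as in [2]. It counts black boxes at their realized reservation wages, as in adversarial bandits [3]. Throughout, $n=\min\{N,T\}$.

## 4 Forgiving Incentive Learning

### 4.1 The Mechanism

Assume $n\ge128$. Let $K=2^J$ be the largest power of two with $2K^3\le n$, so that $J\ge2$. Set
$$\alpha=1/K,\qquad \mathcal A=\{\alpha,2\alpha,\dots,1\},\qquad \eta=\alpha^2,\qquad \rho=K^3/T\le 1/2,$$
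$$\Lambda=700J^2\alpha^2T,\qquad B=3J\Lambda,\qquad C=\lceil(700J^2)^2\alpha T\rceil .$$
We have not optimized constants or logarithms. For each worker and each $z\in\mathcal A$, the mechanism tracks
$$D_i^t(z)=\sum_{s<t}(1-e_i^s)\,(a_s-z+\alpha)_+ .$$
This is the net income that her refusals would have lost her if her cost were $z-\alpha$.

> **Algorithm 1: Forgiving Incentive Learning (FIL).** At each step $t$:
>
> 1. Draw a base wage $z_t$ from $p_t(z)\propto\exp\big(-\eta\sum_{s<t}\hat\ell_s(z)\big)$ on $\mathcal A$.
> 2. Independently draw a raise $g_t$. It equals $2^j\alpha$ with probability $2^{-j-1}$ for $j=1,\dots,J$, and equals $0$ with the remaining probability $q_0>1/2$.
> 3. Post $a_t=\min\{1,z_t+g_t\}$ and observe the efforts.
> 4. *Forgive* worker $i$ if $g_t=0$, $e_i^t=0$, $D_i^t(a_t)\le B$, and she has been forgiven fewer than $C$ times. Her *credited effort* $\tilde e_i^t$ is $1$ if she works or is forgiven, and $0$ otherwise.
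> 5. If $g_t=0$, make this a *learning step* with probability $\rho/q_0$. In a learning step, let $v_t=(1-a_t)\frac1N\sum_i\tilde e_i^t$, draw $Y_t\sim\mathrm{Bernoulli}((2-v_t)/3)$, and set $\hat\ell_t(z)=Y_t\mathbf 1[z=z_t]/(p_t(z)+\eta)$. In all other steps, set $\hat\ell_t=0$.

Forgiveness affects only what the learner records. All workers face the same wage, nobody is excluded, and only actual effort is paid.

### 4.2 Incentives and Regret

A rational worker makes a *mistake* at step $t$ if she refuses a wage $a_t\ge c_i+\alpha$ or accepts a wage $a_t\le c_i-\alpha$. The mistake *sacrifices* $|a_t-c_i|$. Let $L_i$ be her total undiscounted sacrifice. Both lemmas below hold conditionally on her type.

**Lemma 1.** *In every equilibrium of FIL, every rational worker satisfies $\mathbb E L_i\le\Lambda$ and $\mathbb P(L_i>B)\le\alpha$.*

This alone does not protect the learner. A budget of order $\alpha^2T$ lets a worker refuse a wage slightly above her cost about $T/K$ times, which may be every time it is offered. Forgiveness neutralizes such refusals. The cap $C$ limits what forgiveness can cost against black boxes, and the random raises keep rational workers from reaching it.

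**Lemma 2.** *For a rational worker, the probability that $L_i\le B$ and she is forgiven $C$ times is at most $\alpha$.*

**Theorem 1 (Regret).** *For every crowd and every equilibrium, FIL satisfies*
$$\mathrm{Reg}=O\big(n^{-1/3}\log^4 n\big),$$
*with an absolute implied constant.*

The proofs are in Appendices A and B. They require no assumption on how the costs are spread and no separation between costs and wages.

## 5 Theoretical Analysis on the Limits of Incentive Learning

We first show that the rate in Theorem 1 is optimal.

**Theorem 2 (Lower Bound).** *Let $n$ be sufficiently large. For every mechanism there is a crowd that has an equilibrium, and in which every equilibrium satisfies*
$$\mathrm{Reg}=\Omega\big(n^{-1/3}/\log n\big).$$
*When $T\ge N$, one crowd works for all mechanisms.*

The proof is in Appendix C. We hide a small group of cheap, patient workers at one of about $N^{1/3}$ equally profitable wages. To profit from them, the requester must post that wage often. The black boxes notice this and then drive the wage down. Thus each cheap worker's small influence on the discovery is multiplied by a constant stake, while concealing her cost only requires her to refuse a rarely offered wage.

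Both kinds of worker are needed. With black boxes alone, adversarial bandit algorithms on a grid have regret $\tilde O(T^{-1/3})$ [3, 12]. With patient workers alone, we prove the following in Appendix D.

**Theorem 3 (Patient Crowds).** *For $N\ge4$ and $T\ge N^2$, there is a mechanism with $\mathrm{Reg}=O(\sqrt{\log N/N})$ in every equilibrium of every crowd whose workers are all rational and patient.*

FIL tolerates a small amount of manipulation. This is unavoidable. Call a mechanism *exactly long-term IC* if, for every vector of costs of $N$ patient workers, it is a Nash equilibrium for each to work exactly when $a_t\ge c_i$. This extends the requirement of [10] to costs that may exceed the wage.

**Theorem 4 (Exact Long-Term IC).** *For every $N$ and $T$, the infimum over exactly long-term IC mechanisms of the worst-case regret in this equilibrium is $1/e$. It is approached by mechanisms that ignore all observations.*

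The proof is in Appendix E. Hu et al. suggest leaving gaps between the available actions as a defense against manipulation. Theorem 4 shows that no choice of gaps gives both exact IC and low regret when costs are unknown.

## 6 Conclusion

We have shown that a common wage can be learned from an unknown mixture of patient and adaptive workers with regret $\tilde\Theta(\min\{N,T\}^{-1/3})$. Over an unlimited horizon, such a crowd permits the same rate as $N$ myopic workers who arrive one at a time. The logarithmic gap remains open. So do the optimal rates when accuracies differ across workers and when the requester observes only total effort.

# Appendix

In Appendices A, B and D we include each worker's private randomization in her type. A mixed best response is supported on pure best responses, so this preserves equilibrium. Her action at step $t$ is then a function of her type and $a_1,\dots,a_t$.

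## A Proofs for Lemmas 1 and 2

### A.1 Proof for Lemma 1

Fix a rational worker $i$ with cost $c$ and discount factor $\delta$. Let $l_s$ be her sacrifice at step $s$. Let $\mathcal G_t$ be generated by her type and $a_1,\dots,a_{t-1}$. Let $\mu_t$ be the expected number of her mistakes at steps $s\ge t$, given $\mathcal G_t$.

**Influence of a deviation.** Condition on $\mathcal G_t$. Consider the deviation that, from step $t$ on, follows her original function of the wages but reverses each action that would be a mistake.

Let the *transcript* consist of all types and, for each step $s$, the variables $z_s$, $g_s$, the learning indicator, and $Y_s$ if it is drawn. Let $P$ and $P'$ be its conditional laws without and with the deviation. Under either strategy, the transcript determines all wages, efforts and credited efforts. For workers other than $i$, these are the same functions of the transcript in both cases.

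Consequently, the transition probabilities of $P$ and $P'$ differ only for $Y_s$, and only at steps $s\ge t$ where the two values of $\tilde e_i^s$ differ. At such a step, she either makes a mistake under the original strategy or is forgiven under one of the two strategies. The latter happens at most $2C$ times.

The two Bernoulli means $x,y$ lie in $[1/3,2/3]$ and differ by at most $1/(3N)$. Their KL divergence is at most $(x-y)^2/(y(1-y))\le1/(2N^2)$. Once the credited efforts are determined, a step is a learning step with probability at most $2\rho$. The chain rule and Pinsker's inequality give
$$\mathrm{KL}(P\|P')\le\frac{\rho(\mu_t+2C)}{N^2},\qquad \mathrm{TV}(P,P')\le\nu_t:=\frac1N\sqrt{\frac{\rho(\mu_t+2C)}2}.$$
This bound includes all reactions of the other workers to the wages.

**Expected sacrifice.** On each wage sequence, the deviation's payoff at step $s\ge t$ exceeds the original payoff by $l_s$ and lies in $[-c,1-c]$. Let $U$ and $U'$ be the original and corrected discounted continuation payoffs. Equilibrium gives $\mathbb E_PU\ge\mathbb E_{P'}U'$. Hence, with $H_t=\sum_{s=t}^T\delta^{s-t}$,
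$$\mathbb E\Big[\sum_{s\ge t}\delta^{s-t}l_s\,\Big|\,\mathcal G_t\Big]\le\mathbb E_PU'-\mathbb E_{P'}U'\le H_t\nu_t. \tag{1}$$

To remove the discounting, put $w_t=1$ and $w_u=1-\delta$ for $u>t$. Then $\sum_{u=t}^sw_u\delta^{s-u}=1$ for every $s\ge t$. Jensen's inequality gives $\mathbb E[\nu_u\mid\mathcal G_t]\le\nu_t$ for $u\ge t$. Summing (1) over the starting times $u\ge t$ with weights $w_u$ yields
$$x:=\mathbb E\Big[\sum_{s\ge t}l_s\,\Big|\,\mathcal G_t\Big]\le T\nu_t .$$
Now $\mu_t\le x/\alpha$, $N\ge2K^3$ and $C\le2(700J^2)^2\alpha T$. Therefore
$$x^2\le\frac{\alpha^3T}{8}\Big(\frac x\alpha+2C\Big)\le\frac{\Lambda x}{8}+\frac{\Lambda^2}{2},$$
which implies $x\le\Lambda$. Taking $t=1$ proves the first claim.

**Tail bound.** Note that $l_s\le1\le\Lambda$. When the accumulated sacrifice first reaches $3j\Lambda$, it must grow by at least another $2\Lambda$ to reach $3(j+1)\Lambda$. The bound $x\le\Lambda$ holds after every history of positive probability. By Markov's inequality, this further growth has conditional probability at most $1/2$. Thus $\mathbb P(L_i\ge3J\Lambda)\le2^{-J}=\alpha$. ∎

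### A.2 Proof for Lemma 2

Write $c=c_i$. On the event $L_i\le B$, we count forgiven steps according to their wage $z=z_t=a_t$.

*Case 1: $z\ge c+\alpha$.* These steps are mistakes, so there are at most $B/\alpha$ of them.

*Case 2: $c-8\alpha<z<c+\alpha$.* There are at most nine such wages. Each refusal at $z$ adds $\alpha$ to $D_i(z)$. So each wage is forgiven at most $B/\alpha+1\le2B/\alpha$ times.

*Case 3: $z\le c-8\alpha$.* Cover these wages by at most $4J$ bands $\{z:d\le c-z<5d/4\}$, where $d=8\alpha(5/4)^j\le1$. Fix a band and choose an available raise $g\in(3d/8,3d/4]$. Its probability is $\alpha/(2g)\ge\alpha/(2d)$. Call step $t$ a *probe* if $z_t$ is in the band and $g_t=g$. In a probe,
$$c-7d/8<a_t\le c-d/4 .$$
Accepting a probe is a mistake that sacrifices at least $d/4$, so at most $4B/d$ probes are accepted. Refusing a probe adds at least $d/8$ to $D_i(z)$ for every $z$ in the band. After more than $12B/d$ probes, no wage in the band is therefore forgiven again.

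Consider the raises at the first $\lceil50B/\alpha\rceil$ steps whose base wage is in the band, adding dummy draws if the horizon ends first. These raises are i.i.d., so the number of probes among them is binomial with mean at least $25B/d$. By the Chernoff bound, it exceeds $12B/d$ except with probability $e^{-3B}$. Since $B\ge3J$, the failure probability over all bands is at most $4Je^{-9J}\le\alpha$.

If $L_i\le B$ and no band fails, the number of forgiven steps is at most
$$(19+204J)B/\alpha\le214JB/\alpha=642J^2\cdot700J^2\alpha T<C.\qquad∎$$

## B Proof for Theorem 1

Let $\mathbb E_t$ condition on all types and on everything before step $t$. For $z\in\mathcal A$, let $e_i^t(z)$ and $\tilde e_i^t(z)$ be the effort and credited effort that would result from $z_t=z$ and $g_t=0$. Define
$$v_t(z)=(1-z)\frac1N\sum_i\tilde e_i^t(z),\qquad \ell_t(z)=\frac{2-v_t(z)}3 .$$
These quantities are fixed under $\mathbb E_t$.

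**Step 1: Regret for credited efforts.** We follow the analysis of [17]. The standard exponential-weights inequality for nonnegative losses is
$$\sum_t\langle p_t,\hat\ell_t\rangle-\min_z\sum_t\hat\ell_t(z)\le\frac{\ln K}\eta+\frac\eta2\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle .$$
The definition of $\hat\ell_t$ gives $\mathbb E_t\langle p_t,\hat\ell_t\rangle\ge\rho(\langle p_t,\ell_t\rangle-\eta K)$ and $\mathbb E_t\langle p_t,\hat\ell_t^{\,2}\rangle\le\rho K$.

Since $e^{\eta/(p+\eta)}\le1+\eta/p$, we also have $\mathbb E_te^{\eta\hat\ell_t(z)}\le1+\eta\rho\ell_t(z)$. Thus $\exp\big(\eta\sum_{s\le t}(\hat\ell_s(z)-\rho\ell_s(z))\big)$ is a supermartingale. Summing over $z$ and applying Jensen's inequality,
$$\mathbb E\max_z\sum_t\big(\hat\ell_t(z)-\rho\ell_t(z)\big)\le\frac{\ln K}\eta .$$
Combining these bounds, with $1/(\eta\rho)=\alpha T$ and $\eta K=\alpha$, gives
$$\mathbb E\Big[\max_z\sum_tv_t(z)-\sum_tv_t(z_t)\Big]\le(6\ln K+5)\,\alpha T. \tag{2}$$

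**Step 2: Credited efforts cover the benchmark.** Call a rational worker *bad* if $L_i>B$ or she is forgiven $C$ times. By Lemmas 1 and 2, the fraction $\phi$ of all workers who are bad has $\mathbb E\phi\le2\alpha$.

Let $a^*$ attain the benchmark. If $a^*>1-\alpha$, the benchmark is at most $\alpha$. Otherwise choose $z^*\in\mathcal A\cap[a^*+\alpha,a^*+2\alpha)$.

Every black box with $c_i^t\le a^*$ would work at $z^*$. A rational worker with $c_i\le a^*$ has $D_i^t(z^*)\le L_i$, because each positive term of $D_i^t(z^*)$ comes from a mistake with at least that sacrifice. Unless she is bad, $\tilde e_i^t(z^*)=1$ at every step. Hence $v_t(z^*)\ge(1-a^*)S_t(a^*)-2\alpha-\phi$. Covering both cases for $a^*$,
$$\mathbb E\max_a\sum_t(1-a)S_t(a)\le\mathbb E\max_z\sum_tv_t(z)+4\alpha T. \tag{3}$$

**Step 3: Credited and actual utility are close.** If $z_t\ge1-\alpha$, then $v_t(z_t)\le\alpha$. Otherwise,
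$$v_t(z_t)-r_t\le g_t+\frac1N\sum_i\big(\tilde e_i^t(z_t)-e_i^t\big)_+ ,$$
where $\mathbb Eg_t=J\alpha/2$. Worker $i$'s term can be positive in two ways.

- She would be forgiven at $z_t$. She then actually is forgiven with conditional probability $q_0>1/2$, so this happens at most $2C$ times in expectation.
- She would accept $z_t$ but refuses $a_t\ge z_t+2\alpha$. A black box never does this. For a rational worker, either refusing $a_t$ is a mistake or accepting $z_t$ would be one. A mistake that would be made at $z_t$ is actually made with probability at least $q_0$. By Lemma 1, the expected number of these steps is at most $3\Lambda/\alpha$.

Therefore
$$\mathbb E\sum_t\big(v_t(z_t)-r_t\big)\le(1+J/2)\alpha T+2C+3\Lambda/\alpha=O(J^4\alpha T). \tag{4}$$
Adding (2), (3) and (4) and dividing by $T$ proves the theorem, since $K=\Theta(n^{1/3})$. ∎

## C Proof for Theorem 2

Suppose first that $T<N$. Kleinberg and Leighton [12] prove that every randomized pricing algorithm with accept/reject feedback has expected regret $\Omega(T^{2/3})$ against the best fixed price, for some distribution over sequences of $T$ values in $[0,1]$. Let all workers be black boxes whose common reservation wage is one minus the current value. This gives $\mathrm{Reg}=\Omega(T^{-1/3})$.

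From now on, $T\ge N$ and $N$ is large. The notation below is local to this appendix.

### C.1 The Crowd

Set
$$K=\lceil N^{1/3}\rceil,\quad \varepsilon=\frac1{4K},\quad m=\Big\lfloor\frac{\varepsilon N}5\Big\rfloor,\quad \beta=\frac1{100},\quad T_1=\lfloor\beta T\rfloor,\quad Q=\Big\lceil \frac TK\Big\rceil .$$
For $k=0,\dots,K$, let $z_k=k\varepsilon$ and $N_k=\lfloor N/(2(1-z_k))\rfloor$, and put $N_{-1}=0$. Worker $i$ has *base cost* $z_k$ if $N_{k-1}<i\le N_k$, and base cost $1/2$ if $i>N_K$. Let $S^\circ(a)$ be the fraction with base cost at most $a$. Then
$$(1-a)S^\circ(a)\le\tfrac12\ \text{ for all }a,\qquad (1-z_k)S^\circ(z_k)\ge\tfrac12-\tfrac1N .$$
Also $N_k-N_{k-1}\ge\varepsilon N/2-1\ge m$. Nature makes the following draws, with $k$, $h$ and the mode independent.

1. It draws $k$ uniformly from $\{1,\dots,K\}$. Write $c=z_{k-1}$ and $I=[z_{k-1},z_k)$. The first $m$ workers with base cost $z_k$ are the *candidates*.
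2. It draws $h\in\{0,\dots,m\}$ with probabilities $\pi_0=1/2$ and $\pi_h=\omega_h/(2Zh)$ for $h\ge1$. Here $\omega_h=1-(h-1)/m$ and $Z=\sum_{h=1}^m\omega_h/h\in[1,1+\ln m]$. It then draws a uniform set $R$ of $h$ candidates.
3. It makes the mode *passive* with probability $\beta$, and *active* otherwise.

Workers in $R$ are rational and patient, with cost $c$. Each of them knows only $k$ and that she belongs to $R$. Everyone else is a black box. Let $E$ be the event that at least $Q$ of $a_1,\dots,a_{T_1}$ lie in $I$.

Candidates outside $R$ *bluff*. Their reservation wage is $z_k$ while $t\le T_1$ and fewer than $Q$ earlier wages lie in $I$. Afterwards it is $c$.

Non-candidates use their base costs, except when the mode is active and $t>T_1$. In that case:

- If $E$ occurred, workers $1,\dots,N_{k-1}$ use reservation wage $c$, and the other non-candidates never work.
- If $E$ did not occur, all non-candidates use reservation wage $1/2$.

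The resulting game is finite, so it has an equilibrium. Fix any equilibrium and define
$$W=\frac1T\sum_t(a_t-c)_+,\qquad W_h=\mathbb E[W\mid h],\qquad V_t=\sum_{i\in R}(c-a_t)_+e_i^t,\qquad V=\frac1T\sum_tV_t .$$

### C.2 The Incentive Constraint

**Lemma 3.** $\displaystyle W_0-\frac1m\sum_{h=1}^mW_h+2Z\,\mathbb EV\le\frac1{40}$. *In particular, $\mathbb EV\le1$.*

*Proof.* The average payoff of a worker $i\in R$ is at most $W-V^{(i)}$, where $V^{(i)}$ is her contribution to $V$.

Suppose she deviates to bluffing. No other worker's information changes when $i$ is removed from $R$. So the wages have exactly the law that they have when the rational set is $R\setminus\{i\}$. She accepts exactly the wages that are at least $c$, except for at most $Q$ wages in $I$. Her average payoff is thus at least $W-\varepsilon Q/T$. For every $k$ and every candidate $i$, equilibrium implies
$$\sum_{R\ni i}\mathbb P(R\mid k)\Big(\mathbb E[W\mid k,R\setminus\{i\}]-\mathbb E[W-V^{(i)}\mid k,R]-\frac{\varepsilon Q}T\Big)\le0 .$$

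Sum over $i$ and average over $k$. Removing a uniform element from a uniform $h$-set gives a uniform $(h-1)$-set, and $h\pi_h=\omega_h/(2Z)$. We obtain
$$\sum_{h=1}^m\omega_h(W_{h-1}-W_h)+2Z\,\mathbb EV\le\frac{m\varepsilon Q}T\le\frac85\varepsilon^3N\le\frac1{40}.$$
Summation by parts turns the first sum into $W_0-\frac1m\sum_{h=1}^mW_h$. The last claim follows from $0\le W\le1$ and $Z\ge1$. ∎

### C.3 Consequences of Low Regret

Let $X$ be the realized regret, so that $\mathrm{Reg}=\mathbb EX$. Since $X$ can be negative, we work with
$$X'=X+\frac1N+\frac{mQ}{NT}+\frac{2V}{\varepsilon N}.$$
By Lemma 3, $\mathbb EX'\le\mathrm{Reg}+O(N^{-2/3})$.

**Lemma 4.** *On every outcome, $X'\ge0$. Moreover:*

*(a) if the mode is passive and $E$ fails, then $X'\ge\beta h/(2N)$;*

*(b) if the mode is active and $E$ holds, then $X'\ge(W-\beta)/2$;*

*(c) if the mode is active and $E$ fails, then $X'\ge(1-\beta)/4-W$.*

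*Proof.* Call a step *ordinary* if $t\le T_1$ or the mode is passive. Since $c\le1/4$, in an ordinary step we have
$$(1-c)S_t(c)\ge\frac12-\frac1N+\frac{3h}{4N}. \tag{5}$$
If $a_t\in I$, everyone who works is counted in $S_t(c)$, so
$$r_t\le(1-c)S_t(c)\le\frac12+\frac mN. \tag{6}$$
If $a_t\notin I$, then
$$r_t\le\frac12+\frac{2V_t}{\varepsilon N}. \tag{7}$$
To verify (7), consider three ranges.

- For $a_t\ge z_k$, everyone who works has base cost at most $a_t$.
- For $a_t\le c-\varepsilon/2$, any additional workers are rational, and there are at most $2V_t/\varepsilon$ of them.
- For $c-\varepsilon/2<a_t<c$, we have $(1-a_t)S^\circ(a_t)\le\frac12-\frac\varepsilon2\cdot\frac{N_0}N\le\frac12-\frac mN$. Rational workers add at most $m/N$.

In the passive mode, compare with the fixed wage $c$. Inequalities (5)–(7) give $X'\ge\frac{3h}{4NT}|\{t:a_t\notin I\}|\ge0$. If $E$ fails, this set has at least $T_1-Q\ge2\beta T/3$ elements. This proves (a).

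In case (b), compare with $c$ again. The correction terms in $X'$ cover any negative regret from ordinary steps. For $t>T_1$, we have $S_t(c)=(N_{k-1}+m)/N\ge1/2$, and only workers counted in $S_t(c)$ ever work. If $a_t\ge c$, the step's regret is at least $(a_t-c)/2$. If $a_t<c$, then $r_t\le m/N\le1/4$, so the step's regret is nonnegative. Hence
$$X'\ge\frac1{2T}\sum_{t>T_1}(a_t-c)_+\ge\frac{(W-\beta)_+}2 .$$

In case (c), compare with the wage $1/2$, which earns $1/2$ at every step. Fewer than $Q$ ordinary steps have $a_t\in I$. By (6) and (7), the correction terms again cover the ordinary steps. For $t>T_1$, a wage below $1/2$ attracts only candidates and has regret at least $1/4$. A wage of at least $1/2$ has nonnegative regret and satisfies $a_t-c\ge1/4$. Hence $X'\ge\big((1-\beta)/4-W\big)_+$. ∎

### C.4 Main Proof

Let $x_h=\mathbb E[X'\mid h]\ge0$. The mode has no effect up to step $T_1$, so it is independent of $E$ given $h$.

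Suppose $h=0$. During the first $T_1$ steps, everyone follows the base costs until $Q$ wages in $I$ have been posted. Thus $\mathbb P(E\mid k,h=0)$ can be computed in the process where everyone follows the base costs, which does not depend on $k$. In that process, at most $T_1/Q\le\beta K$ of the $K$ intervals receive $Q$ wages. Therefore $\mathbb P(E\mid h=0)\le\beta$, and Lemma 4(c) gives
$$W_0\ge(1-\beta)^3/4-x_0\ge0.24-2\,\mathbb EX'. \tag{8}$$

For $h\ge1$, Lemma 4(a) gives $\mathbb P(E\text{ fails}\mid h)\le2Nx_h/(\beta^2h)$. Use $W\le1$ when the mode is passive or $E$ fails, and Lemma 4(b) otherwise. Then
$$W_h\le2\beta+\Big(2+\frac{2N}{\beta^2h}\Big)x_h .$$
For $\beta m\le h\le(1-\beta)m$, we have $N/h=O(1/\varepsilon)$ and $1/m\le2Z\pi_h/\beta$. At most $2\beta m+1$ other values of $h\ge1$ remain, and for them $W_h\le1$. Hence
$$\frac1m\sum_{h=1}^mW_h\le4\beta+\frac1m+O(Z/\varepsilon)\,\mathbb EX'. \tag{9}$$

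Substituting (8) and (9) into Lemma 3 gives $0.175-1/m\le O(Z/\varepsilon)\,\mathbb EX'$. So $\mathbb EX'=\Omega(\varepsilon/Z)$, and
$$\mathrm{Reg}\ge\Omega\big(N^{-1/3}/\log N\big)-O(N^{-2/3}).\qquad∎$$

## D Proof for Theorem 3

Let $K=\lceil\sqrt N\rceil$, $\varepsilon=\sqrt{\ln N/N}$ and $T'=T-K-2N$. The mechanism uses the grid $\{1/K,\dots,(K-1)/K\}$ together with the wages $0$ and $1$. It has three phases.

1. Post each grid wage once, and let $m(z)$ be the number of workers who accept $z$. Draw one grid wage $z$ with probability $q(z)\propto\exp\big(\varepsilon(1-z)m(z)\big)$, as in the exponential mechanism [16].
2. Post $z$ for up to $T'$ steps. A *violation* is effort by a worker who refused $z$ in Phase 1. After each step containing a violation, end this phase with probability $1/2$.
3. Let $V$ be the number of violations in the last step of Phase 2. Post wage $1$ for $2(N-V)$ steps, and then post $0$ until the horizon ends.

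**There are no violations in equilibrium.** For every type profile and every $z$, each step of Phase 2 is reached with positive probability. Suppose $t$ is the last step at which a violation has positive probability. Then almost surely nobody plans a later one.

A worker who violates at $t$ could instead refrain and play myopically in Phase 3. She loses $z-c_i$. Whatever the others do at $t$, she gains at least one step at wage $1$ in expectation, which is worth $1-c_i$. Since $z<1$, this contradicts equilibrium.

**Phase 1 is nearly truthful.** The others almost surely plan no violation for any $z$. Up to a constant, the best violation-free payoff of a worker who accepts the set $A$ in Phase 1 is therefore
$$f(A)=\sum_{z\in A}(z-c_i)+T'\,\mathbb E\sum_{z\in A}q_A(z)(z-c_i)_+ .$$
Here $q_A$ is the resulting distribution of the drawn wage, and the expectation is conditional on her type. Her equilibrium set maximizes $f$. She works throughout Phase 2 whenever $z\in A$ and $z>c_i$.

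Adding $z$ to $A$ raises its probability from some $q$ to $q'\le e^\varepsilon q$. The other wages lose total probability $q'-q\le\varepsilon q'$. Hence every grid wage $z>c_i+\varepsilon$ belongs to $A$.

Removing a wage $z\le c_i$ from $A$ does not lower the first sum, and it raises the probability of every other wage. This is strictly profitable if some grid wage exceeds $c_i+\varepsilon$. So she accepts a wage $z\le c_i$ only if $c_i\ge1-\varepsilon-1/K$. It must then equal $c_i$, since removing a wage below her cost is always strictly profitable.

**Regret.** It follows that each step of Phase 2 earns at least $(1-z)m(z)/N-\varepsilon-1/K$. Also, $\max_z(1-z)m(z)/N$ is at least the benchmark minus $\varepsilon+1/K$. Finally, the entropy of $q$ is at most $\ln K$, so
$$\mathbb E_{z\sim q}(1-z)m(z)\ge\max_z(1-z)m(z)-\frac{\ln K}\varepsilon .$$
Therefore
$$\mathrm{Reg}\le2\varepsilon+\frac2K+\frac{\ln K}{\varepsilon N}+\frac{K+2N}T=O\Big(\sqrt{\frac{\log N}N}\Big).\qquad∎$$

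## E Proof for Theorem 4

**Lower bound.** Write $\mathcal A=\{z_1<\dots<z_K=1\}$, adding the wage $1$ as an unused action if necessary. Suppose all workers have cost $c$ and play myopically. Let $q(c)$ be the expected fraction of steps with $a_t\ge c$, and let $U(c)=\mathbb E\frac1T\sum_t(a_t-c)_+$.

The law of the wages depends only on the smallest $z_k\ge c$. For this $k$,
$$q(c)=q(z_k),\qquad U(c)=U(z_k)+(z_k-c)\,q(z_k).$$

Fix $k<K$. Let $G_j$ be the expectation of $\frac1T\sum_t(a_t-z_k)_+$ when workers $1,\dots,j$ have cost $z_k$ and the rest have cost $z_{k+1}$. In this profile, worker $j$ earns $G_j$ per step. If she imitates cost $z_{k+1}$, she additionally refuses only the wage $z_k$, which is worth nothing to her. She then earns $G_{j-1}$. Exact IC gives $G_j\ge G_{j-1}$ for each $j$, so
$$U(z_k)=G_N\ge G_0=U(z_{k+1})+(z_{k+1}-z_k)\,q(z_{k+1}).$$
Hence $U(c)\ge\int_c^1q(x)\,dx$ for every $c$. Each member of the crowd thus receives at least the information rent of a lone worker.

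The benchmark is $1-c$, and the requester earns $(1-c)q(c)-U(c)$. Following [4], draw $c$ with distribution function $F(x)=1/(e(1-x))$ on $[0,1-1/e]$. This distribution has an atom of mass $1/e$ at zero and satisfies $(1-x)F'(x)=F(x)$. Thus $\mathbb E(1-c)=2/e$, and
$$\mathbb E[(1-c)q(c)]=\frac{q(0)}e+\int_0^{1-1/e}q(x)F(x)\,dx\le\frac1e+\mathbb EU(c).$$
Some common cost therefore has regret at least $1/e$.

**Upper bound.** Draw wages independently with density $1/(1-a)$ on $[0,1-1/e]$, and round them up to multiples of $1/K$. The wages ignore all efforts, so this mechanism is exactly long-term IC. Its expected profit from worker $i$ is at least $(1-1/e-c_i)_+-1/K$. The benchmark is at most $\frac1N\sum_i(1-c_i)$. The regret is thus at most $1/e+1/K$, and $K$ is arbitrary. ∎
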